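# A short convergence proof for an interior-point method for box-constrained underdetermined nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the global and local convergence theorems of Francisco, Krejić and Martínez for their affine-scaling trust-region method. For a continuously differentiable system, every limit point of the iterates is stationary for the squared residual on the box. If a limit point is interior and the Jacobian has full row rank there, then it is a solution and the whole sequence converges to it superlinearly. The convergence is quadratic if, in addition, the Jacobian is Lipschitz on a convex set containing the iterates. One family of nested balls replaces both the original trapping argument and the appeal to the local theory of the normal-flow method.

**Key words:** Underdetermined systems, affine scaling, trust regions, normal flow, quadratic convergence.

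## 1 Introduction

Optimization algorithms that restore feasibility must repeatedly solve problems of the form

$$F(x)=0,\qquad x\in\Omega=\{x\in\mathbb R^n \mid l\le x\le u\}.$$

Here $-\infty\le l_i<u_i\le\infty$, and $F$ takes values in $\mathbb R^m$ with $m\le n$. Throughout, $F$ is of class $C^1$ on an open set containing $\Omega$.

Francisco, Krejić and Martínez [5] proposed a method for this problem that combines minimum-norm Newton (normal-flow) steps with the trust regions of Coleman and Li [3]. It extends the method of Bellavia, Macconi and Morini [1] for square systems. Their main result has two parts: limit points are stationary [5, Theorem 1], and, under rank and Lipschitz assumptions, the whole sequence converges quadratically to any interior limit point [5, Theorem 2]. The proof uses nine lemmas, a proposition and the local convergence theorem of Walker and Watson [12]. We prove both parts from one proposition and two lemmas, using only calculus and linear algebra.

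Related algorithms were analyzed by Kanzow and Klug [6] and by Macconi, Morini and Porcelli [7]. Local convergence to nonisolated solutions is treated by Fischer [4], Polyak and Tremba [10], Zeng [13], and Rebjock and Boumal [11]. The usual argument, seen for instance in [10], sums the step lengths in order to keep the iterates in a neighborhood and to show that they form a Cauchy sequence. It then obtains the rate from the tail of the series.

In the present setting a limit point $x^*$ is given, so the limit need not be constructed. For a suitable $\mu$, the closed balls with center $x^k$ and radius $2\mu\|F(x^k)\|$ are eventually nested. From then on each of them contains $x^*$, which gives both the convergence and its rate. In the global part, a one-sided first-order inequality replaces the second-order estimate of the model error. A single lemma then shows that iterations finish and that limit points are stationary.

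The ingredients are classical, and our contribution is the shorter route. Proposition 1 is a form of the Cauchy decrease estimate of [1, 3, 5]. Showing that small radii are accepted is the standard trust-region strategy [8], also followed in [5]. The inequality behind the nesting is the one used in majorant proofs of Kantorovich's theorem [9] and in Caristi's fixed point theorem [2].

Section 2 recalls the algorithm and Section 3 contains the convergence proofs. Section 4 checks that the theorems of [5] are recovered, and shows how the rank assumption of [5] must be understood for its local theorem to hold. Section 5 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathcal B(z,r)$ for the *closed* ball of center $z$ and radius $r$, and $[x,y]$ for a segment. The Jacobian of $F$ is $J$, the Moore–Penrose pseudoinverse of $A$ is $A^\dagger$, and $F_k=F(x^k)$.

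## 2 Description of the algorithm

Let $f=\frac12\|F\|^2$, so that $\nabla f=J^TF$. A point $x\in\Omega$ is *stationary* if, for every $i$,

$$x_i>l_i\ \Rightarrow\ \nabla f(x)_i\le0,\qquad\qquad x_i<u_i\ \Rightarrow\ \nabla f(x)_i\ge0 .$$

For $x\in\Omega$, the Coleman–Li weights are

$$w_i(x)=\begin{cases}u_i-x_i&\text{if }\nabla f(x)_i<0\text{ and }u_i<\infty,\\ x_i-l_i&\text{if }\nabla f(x)_i\ge0\text{ and }l_i>-\infty,\\ 1&\text{otherwise.}\end{cases}$$

The remaining definitions refer to a radius $\Delta>0$ and a current point $x\in\operatorname{Int}(\Omega)$ with $g=\nabla f(x)\neq0$. The scaling matrix and the model are

$$D=\operatorname{diag}\big(w_i(x)^{-1/2}\big),\qquad q(p)=\tfrac12\|F(x)+J(x)p\|^2=f(x)+g^Tp+\tfrac12\|J(x)p\|^2. \tag{1}$$

Fix $\theta\in(0,1)$. With $\lambda(p)=\sup\{t\ge0\mid x+tp\in\Omega\}\in(0,\infty]$, a step $p$ is truncated to $\alpha(p)=\xi(p)p$, where

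$$\xi(p)=\begin{cases}1&\text{if }\lambda(p)>1,\\ \max\{\theta,1-\|p\|\}\,\lambda(p)&\text{otherwise.}\end{cases}$$

Thus $x+\alpha(p)$ is always interior, $\alpha(p)=p$ whenever $x+p$ is interior, and

$$\min\{1,\theta\lambda(p)\}\le\xi(p)\le1. \tag{2}$$

The actual and predicted reductions are

$$\operatorname{ared}(p)=f(x)-f(x+\alpha(p)),\qquad \operatorname{pred}(p)=f(x)-q(\alpha(p)).$$

The *Newton step* is $p_N=-J(x)^\dagger F(x)$. The *Cauchy step* is $p_C=\tau d$, where $d=-D^{-2}g$ and $\tau$ minimizes $q(td)$ subject to $t>0$ and $\|tDd\|\le\Delta$. Put

$$a=\sum_i w_i(x)g_i^2=-g^Td=\|Dd\|^2,\qquad b=\|J(x)d\|^2 .$$

We have $a>0$, and $b>0$ because $F(x)^TJ(x)d=-a$.

**Proposition 1** *The Cauchy step satisfies*

$$\operatorname{pred}(p_C)\ \ge\ \frac12\min\Big\{\Delta\sqrt a,\ \frac{a^2}{b},\ \frac{\theta a}{\|g\|}\Big\}>0 .$$

*Proof.* Since $f(x)-q(td)=at-\frac12bt^2$, we have $\tau=\min\{\Delta/\sqrt a,\ a/b\}$. Along $d$, coordinate $i$ moves with speed $w_i|g_i|$ toward a bound that is either infinite or at distance $w_i$. Hence $\lambda(d)\ge1/\|g\|$. By (2) and $\lambda(\tau d)=\lambda(d)/\tau$, it follows that $\alpha(p_C)=td$ with

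$$\min\{\tau,\theta/\|g\|\}\le t\le\tau\le a/b .$$

The upper bound on $t$ gives $\operatorname{pred}(p_C)\ge at/2$, and the lower bound gives the claim. $\square$

Fix $\beta_1\in(0,1)$. A step $p$ is *admissible* if

$$\|Dp\|\le\Delta\qquad\text{and}\qquad\operatorname{pred}(p)\ge\beta_1\operatorname{pred}(p_C). \tag{3}$$

By Proposition 1, $p_C$ is admissible.

**Algorithm 2.1** ([5]) The data are $x^0\in\operatorname{Int}(\Omega)$, $\Delta_{\min}>0$, $\theta,\beta_1,\beta_2\in(0,1)$ and $0<\delta_0<\delta_1<1$. Iteration $k$ proceeds from $x=x^k$.

*Step 1.* Stop if $\nabla f(x)=0$. Otherwise pick any $\Delta>\Delta_{\min}$.

*Step 2.* Take $p=p_N$ if this step is admissible, and any admissible $p$ if it is not.

*Step 3.* If

$$\operatorname{ared}(p)\ge\beta_2\operatorname{pred}(p), \tag{4}$$

finish the iteration with $x^{k+1}=x+\alpha(p)$. Otherwise replace $\Delta$ by a number in $[\delta_0\Delta,\delta_1\Delta]$ and return to Step 2.

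In [5] the two decrease tests are written as quotients. The forms are equivalent, since the denominators are positive by Proposition 1.

## 3 Convergence results

The first lemma describes an iteration near a nonstationary point, which may lie on the boundary.

**Lemma 3.1** *Let $z\in\Omega$ be nonstationary. There exist $\varepsilon,\eta>0$ such that any iteration started at $x\in\mathcal B(z,\varepsilon)\cap\operatorname{Int}(\Omega)$ finishes after finitely many trials and decreases $f$ by at least $\eta$.*

*Proof.* For some $j$, either $\nabla f(z)_j>0$ and $z_j>l_j$, or $\nabla f(z)_j<0$ and $z_j<u_j$. This derivative keeps its sign near $z$, so $w_j$ is continuous and positive at $z$. Hence $a\ge w_jg_j^2$ is bounded away from zero near $z$. Also, $g$, $J$ and all the weights are bounded near $z$. So there are $r\in(0,1]$ and $M\ge1$ such that

$$1/a,\ \ b,\ \ \|g\|,\ \ \|D^{-1}\|\ \le M\qquad\text{for all }x\in\mathcal B(z,r)\cap\operatorname{Int}(\Omega).$$

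Put $c=\beta_1\theta/(2M^3)$. By Proposition 1, (2) and (3), every admissible step at such a point satisfies

$$\operatorname{pred}(p)\ge c\min\{\Delta,1\},\qquad\|\alpha(p)\|\le M\Delta. \tag{5}$$

By continuity, choose $\varepsilon\in(0,r]$ such that

$$\|\nabla f(y)-\nabla f(x)\|\le(1-\beta_2)c/M\qquad\text{for all }x,y\in\mathcal B(z,2\varepsilon)\cap\Omega.$$

Let $x\in\mathcal B(z,\varepsilon)\cap\operatorname{Int}(\Omega)$, let $p$ be admissible for a radius $\Delta\le\varepsilon/M$, and write $s=\alpha(p)$. Then $[x,x+s]\subset\mathcal B(z,2\varepsilon)\cap\Omega$. By (1), $\operatorname{pred}(p)\le-g^Ts$. By the mean value theorem, $\operatorname{ared}(p)=-\nabla f(y)^Ts$ for some $y\in[x,x+s]$. Using (5), we get

$$\operatorname{pred}(p)-\operatorname{ared}(p)\le(\nabla f(y)-g)^Ts\le(1-\beta_2)c\Delta\le(1-\beta_2)\operatorname{pred}(p),$$

which is (4).

Thus only radii greater than $\varepsilon/M$ can be rejected. The iteration therefore finishes, and its last radius is at least $\Delta_*=\min\{\Delta_{\min},\delta_0\varepsilon/M\}\le1$. By (4) and (5), we may take $\eta=\beta_2c\Delta_*$. $\square$

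**Theorem 1** *Algorithm 2.1 is well defined. Either it stops at a stationary point, or it generates an infinite sequence all of whose limit points are stationary.*

*Proof.* An interior point is stationary exactly when $\nabla f$ vanishes there. So, if the algorithm does not stop at $x^k$, Lemma 3.1 with $z=x^k$ shows that iteration $k$ finishes and decreases $f$.

Now let $z\in\Omega$ be any nonstationary point, with $\varepsilon,\eta$ as in the lemma. Since $f\ge0$, at most $f(x^0)/\eta$ iterations start in $\mathcal B(z,\varepsilon)$. Hence $z$ is not a limit point. $\square$

The second lemma describes an iteration near an interior solution at which the Jacobian has full rank.

**Lemma 3.2** *Let $z\in\operatorname{Int}(\Omega)$, $F(z)=0$ and $\operatorname{rank}J(z)=m$. There exist $\varepsilon,\mu>0$, with $\mathcal B(z,\varepsilon)\subset\operatorname{Int}(\Omega)$, such that the following holds. If $x^k\in\mathcal B(z,\varepsilon)$ and the algorithm does not stop at $x^k$, then iteration $k$ takes the full Newton step, and*

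$$\|x^{k+1}-x^k\|\le\mu\|F_k\|,\qquad\|F_{k+1}\|\le\omega_k\|F_k\|,\qquad\omega_k\le\tfrac12, \tag{6}$$

*where $\omega_k=\mu\max\{\|J(y)-J(x^k)\| : y\in[x^k,x^{k+1}]\}$.*

*Proof.* Near $z$, the matrix $J^\dagger=J^T(JJ^T)^{-1}$ is a continuous right inverse of $J$, with norm at most some $\mu$. So

$$F(x)+J(x)p_N=0,\qquad\|p_N\|\le\mu\|F(x)\|,$$

and $p_N\to0$ as $x\to z$. In particular, for $x$ near $z$ the segment $[x,x+p_N]$ is interior and $\alpha(p_N)=p_N$. Moreover,

$$\|F(x+p_N)\|=\Big\|\int_0^1\big(J(x+tp_N)-J(x)\big)p_N\,dt\Big\|\le\omega(x)\|F(x)\|,$$

where $\omega(x)=\mu\max\{\|J(y)-J(x)\|:y\in[x,x+p_N]\}$ tends to $0$ as $x\to z$. Since $z$ is interior, the weights are bounded away from zero near $z$, so $Dp_N\to0$ as well. Choose $\varepsilon$ so small that, on $\mathcal B(z,\varepsilon)$, the preceding relations hold and

$$\|Dp_N\|\le\Delta_{\min},\qquad\omega(x)\le\min\big\{\tfrac12,\sqrt{1-\beta_2}\big\}.$$

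Let $x=x^k$ lie in this ball. Since $q(p_N)=0$ and $q\ge0$, we have $\operatorname{pred}(p_N)=f(x)\ge\operatorname{pred}(p_C)$. Hence $p_N$ is admissible at the first trial. It is accepted, because

$$\operatorname{ared}(p_N)\ge(1-\omega(x)^2)f(x)\ge\beta_2\operatorname{pred}(p_N).$$

Thus $x^{k+1}=x+p_N$ and $\omega_k=\omega(x)$, which proves (6). $\square$

**Theorem 2** *Suppose that Algorithm 2.1 generates an infinite sequence with a limit point $x^*\in\operatorname{Int}(\Omega)$, and that $\operatorname{rank}J(x^*)=m$. Then $F(x^*)=0$ and $x^k\to x^*$ Q-superlinearly. If, in addition, $J$ is Lipschitz on a convex set containing $x^k$ for all large $k$, the convergence is Q-quadratic.*

*Proof.* Theorem 1 gives $J(x^*)^TF(x^*)=0$, so $F(x^*)=0$ by the rank assumption. Take $\varepsilon,\mu$ from Lemma 3.2 with $z=x^*$, and define

$$B_k=\mathcal B\big(x^k,\,2\mu\|F_k\|\big).$$

Along a subsequence the centers tend to $x^*$ and the radii to $0$. So $B_{k_0}\subset\mathcal B(x^*,\varepsilon)$ for some $k_0$. Whenever $B_k\subset\mathcal B(x^*,\varepsilon)$, (6) gives

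$$\|x^{k+1}-x^k\|+2\mu\|F_{k+1}\|\le2\mu\|F_k\|,$$

and therefore $B_{k+1}\subset B_k$. By induction, the balls are nested and (6) holds for all $k\ge k_0$.

For $k\ge k_0$, the closed ball $B_k$ contains every later iterate, so it contains the limit point $x^*$. That is,

$$\|x^k-x^*\|\le2\mu\|F_k\|. \tag{7}$$

Since $\|F_{k+1}\|\le\frac12\|F_k\|$, this shows that $x^k\to x^*$.

Let $\kappa$ bound $\|J\|$ on $\mathcal B(x^*,\varepsilon)$, so that $\|F_k\|\le\kappa\|x^k-x^*\|$ for $k\ge k_0$. By (7) and (6),

$$\|x^{k+1}-x^*\|\le2\mu\,\omega_k\|F_k\|\le2\mu\kappa\,\omega_k\|x^k-x^*\| .$$

As $x^k\to x^*$ and $J$ is continuous, $\omega_k\to0$, so the convergence is superlinear.

Under the additional assumption, let $\gamma$ be the Lipschitz constant. For large $k$,

$$\omega_k\le\mu\gamma\|x^{k+1}-x^k\|\le\mu^2\gamma\kappa\|x^k-x^*\|,$$

and so $\|x^{k+1}-x^*\|\le2\gamma\kappa^2\mu^3\|x^k-x^*\|^2$. $\square$

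## 4 Comparison with the original results

The assumptions of [5] are the following.

- **H1.** The iterates form a bounded sequence.
- **H2.** $J$ is Lipschitz on an open, bounded, convex set $L$ containing the iterates and the trial points.
- **H3.** $J$ has rank $m$ throughout $L$.

Theorem 1 of [5] assumes H1 and H2. Our Theorem 1 has the same conclusion and needs neither.

Theorem 2 of [5] assumes H1–H3. Its proof uses the bound $\sup_{x\in L}\|J(x)^\dagger\|<\infty$, recorded in [5, (21)] as a consequence of the assumptions. With H3, this bound keeps the $m$-th singular value of $J(x^k)$ away from zero, so $J$ has rank $m$ at every limit point. H2 supplies the Lipschitz condition. Hence our Theorem 2 gives both Theorem 2 and Corollary 1 of [5]. If $x^*\in L$, H3 alone gives the required rank.

One caveat concerns the wording of [5]. Because $L$ is open, the uniform bound does not actually follow from H1–H3, and it must be read as part of H3. If H3 is taken literally and $x^*$ is allowed to lie on the boundary of $L$, the quadratic convergence statement is false.

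**Example.** Take $m=n=1$, $\Omega=\mathbb R$, $F(x)=x^2$, $x^0=1$, $\Delta_{\min}=1$ and $\beta_2=1/4$. For $0<x\le1$ we have

$$D=1,\qquad p_N=-x/2,\qquad\operatorname{pred}(p_N)=f(x),\qquad\operatorname{ared}(p_N)=\tfrac{15}{16}f(x).$$

The Newton step is always accepted, so $x^k=2^{-k}$. The literal assumptions H1–H3 hold with $L=(0,2)$, but the convergence to the interior point $0$ is only linear.

The rank condition at $x^*$ therefore cannot be omitted from Theorem 2, and it asks for less than the proof in [5] uses.

The table shows what replaces each part of the original argument.

| In [5] | Here |
|---|---|
| Lemma 2.1 (quoted) and Lemma 3.4, on the scaling | One coordinate that violates stationarity, and local bounds |
| Proposition 1 and Lemma 3.2, with proofs referred elsewhere | Proposition 1, proved in full |
| Lemma 3.1, a second-order bound on the model error | $\operatorname{pred}(p)\le-g^Ts$ and the mean value theorem |
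| Lemma 3.3 and a separate subsequence argument for Theorem 1 | Lemma 3.1, applied twice |
| Lemmas 3.5–3.7, on acceptance of the Newton step | Lemma 3.2 |
| Lemma 3.8, with its doubly exponential series, and the theorem of [12] | The inclusion $B_{k+1}\subset B_k$ |

## 5 Conclusions

The convergence theory of the Francisco–Krejić–Martínez method reduces to two facts about a single iteration. Near a nonstationary point, an iteration lowers $f$ by a fixed amount, which can happen only finitely often. Near an interior solution with full-rank Jacobian, it at least halves the residual with a step bounded by a multiple of that residual, which makes the balls $B_k$ nested. Boundedness of the iterates is never needed, and Lipschitz continuity of the Jacobian serves only to improve the rate from superlinear to quadratic.
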